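# The Runs Test Is the Optimal Rank Test for Truthful Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinton et al. (2025) reward each data contributor through a two-sample statistic that compares her report with everyone else's data. Their prior-free loss is only approximately truthful, and the $n$-th genuine point lowers it by $O(1/n^2)$. We ask which rank tests are exactly truthful, and which of them rewards genuine data most strongly.

We answer both questions for agents who consider the worst case over continuous distributions, under any finite cap on report size. A rank test is truthful if and only if deleting, duplicating and padding with extreme values cannot lower its expectation. The Wald–Wolfowitz runs test meets this condition and is exactly optimal at every sample size. With $N$ reference points and cost $c$ per sample, the least budget with which a rank test buys $n$ genuine points is $\Theta(cn(1+n/N^2))$. It equals $(1+o(1))cn$ if and only if $N/\sqrt n\to\infty$. An approximate version holds for agents who know that the distribution is a histogram.

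## 1 Introduction

A platform that pays for data by volume invites fabrication. Clinton, Zeng, Chen, Zhu and Kandasamy [1] address this with losses modelled on the Cramér–von Mises (CvM) test. They obtain exact truthfulness when a prior is known and approximate truthfulness otherwise. They also remark that the standard two-sample tests come with no proof of truthfulness.

Their prior-free loss sees only how a report interleaves with the other agents' data. The same holds for the Kolmogorov–Smirnov (KS) and Mann–Whitney tests. Such *rank tests* need no model of the data, and their law under truthful reporting is known exactly. Statisticians compare them by their power against a different distribution. A data buyer needs power against a *smaller sample from the same distribution*, disguised by a strategic agent.

**Our contributions.** We characterize the truthful rank tests, identify the best one for this purpose, and compute the exact budget it needs.

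### 1.1 Overview of Contributions

**Model.** An agent holds $n$ points, and the others truthfully report $N$ points in total. As in the frequentist setting of [1], she judges a strategy by its worst-case expected loss.

**Key technical challenges.** Truthfulness must hold against every way of fabricating data, including generative models trained on the agent's sample. Optimality requires a forgery that works against all rank tests at once.

**Our method and results.** In §2, a Ramsey argument reduces all strategies to a finite list of edits. This yields a truthful runs mechanism whose expected reward is exactly the agent's share of the genuine data.

In §3, we give a forgery whose only detectable trace is the number of runs. Hence no truthful rank test rewards data more steeply than a threshold on that number. For $N=n$, the $n$-th point can be worth $\Theta(n^{-1/2})$ of the loss range, compared with $O(n^{-2})$ under the prior-free loss of [1].

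**Applications.** In §4, we find the minimum budget for a marketplace with collection costs. With 100 agents and 500 points each, it is at most $511c$ per agent. The linear payment rule of [1], used with their prior-free loss, needs more than $1.5\cdot10^6c$.

### 1.2 Related Work

**Truthful data sharing.** The closest work is [1]. Other exactly truthful mechanisms assume Gaussian data [2, 3] or a Bayesian model [4, 5].

**Contracts.** Saig et al. [6] study minimum-budget contracts for an agent who chooses a sample size. They connect the budget to total variation distance and the Neyman–Pearson lemma, and prove that thresholds are optimal under a concavity assumption. We borrow their objective and this connection. Our agent also chooses how to forge, and our designer chooses the statistic.

**Sample amplification.** Axelrod et al. [7, 8] ask when a sample can be enlarged without detection by a verifier who knows the distribution. Our Theorem 3 solves an analogous problem exactly for verifiers who see ranks. Its use of a sufficient statistic parallels [8].

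**Invariance.** Aggarwal [9] found the best invariant estimator of a distribution function under CvM loss, and Yu and Chow [10] proved it minimax. Proposition 1(a) is essentially their result in the present language. Ramsey reductions to comparison-based strategies appear in [11, 12]; see also [13]. We adapt that method to reports that are themselves arbitrary points of the data space.

**Review of the runs test.** Wald and Wolfowitz [14] sort the pooled sample and count the maximal blocks coming from one source. Few runs indicate poor mixing. We count the agent's runs, omitting any at the two ends.

## 2 Which Rank Tests Are Truthful

**Setting.** The agent's points $X_1,\dots,X_n$ and the *reference points* $Z_1,\dots,Z_N$, with $N\ge2$, are i.i.d. from an atomless distribution $P$ on $[0,1]$. A strategy $f$ maps her dataset, possibly at random, to a multiset of at most $\bar k$ points. The cap $\bar k$ may be any finite number, and none of our bounds depends on it. A mechanism can enforce it by treating larger reports as empty.

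The *pattern* of a report is $b=(b_0,\dots,b_N)$, where $b_g$ counts the reported points in $(Z_{(g)},Z_{(g+1)}]$. Here $Z_{(0)}=-\infty$ and $Z_{(N+1)}=\infty$. A *rank test* is a real-valued loss $\ell(b)$. Randomized tests are covered by averaging over their randomness.

The pattern of a truthful report is uniform over all patterns with sum $n$. Its expected loss $e_n$ therefore does not depend on $P$.

**Requirements.** We use the two requirements of [1].

1. *Truthfulness:* $e_n\le\sup_P\mathbb E_{P,f}[\ell]$ for all $n\le\bar k$ and all $f$.
2. *More is better (MIB):* $e_n$ is strictly decreasing in $n\le\bar k$.

The supremum is over all atomless $P$ unless another class is named. Truthfulness *for a prior* replaces it by an expectation.

### 2.1 Scalar Data

Set $X_{(0)}=0$ and $X_{(n+1)}=1$. An *edit* is a vector $a=(a_0,\dots,a_{n+1})$ of nonnegative integers with sum at most $\bar k$. It reports $a_j$ copies of $X_{(j)}$, so it can delete, duplicate and pad. Neither its pattern law nor its expected loss $e_n(a)$ depends on $P$.

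**Theorem 1.** *For every rank test and every $n$,*
$$\inf_f\sup_P\mathbb E_{P,f}[\ell]=\min_a e_n(a).$$
*Thus $\ell$ is truthful if and only if $e_n(a)\ge e_n$ for every $n\le\bar k$ and every edit $a$.*

The prior-free loss of [1, Algorithm 3] splits the reference points into one point $T$ and two sets $W,Z'$. It charges a report $Y$ the amount $(F_{Y\cup W}(T)-F_{Z'}(T))^2$, where $F$ denotes an empirical CDF. Write $w=|W|$.

**Proposition 1.** *Let $\bar k\ge3$.*

*(a) For this loss and $1\le n\le\bar k-2$, appending the points $0$ and $1$ is an optimal strategy. It gains exactly $1/[3(n+w)(n+w+2)]$, the value of two more genuine points.*

*(b) The KS and Mann–Whitney tests are not truthful. Neither is the classical CvM test when $N\ge6$.*

### 2.2 A Truthful Mechanism with Feature Maps

Now take any data space with real-valued feature maps $\varphi^1,\dots,\varphi^K$. As in [1], we apply a test to each feature and average the losses. The supremum ranges over distributions that make every feature atomless, and we assume that one exists. Define
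$$R(b)=\#\{g:1\le g\le N-1,\ b_g>0\}.$$

> **Algorithm 1: The runs mechanism.** For each agent:
> 1. For each feature $\kappa$, sort the other agents' $N$ points by $\varphi^\kappa$.
> 2. Let $R^\kappa$ be the number of consecutive pairs that her report separates.
> 3. Give her the reward $\frac1K\sum_\kappa R^\kappa/(N-1)$. Her loss is one minus the reward.

**Theorem 2.** *A truthful rank test remains truthful when averaged over any feature maps. Every nonincreasing function of $R$ is truthful. In particular, Algorithm 1 is truthful and satisfies MIB, with expected reward $n/(n+N)$.*

In expectation, Algorithm 1 is therefore payment by volume, with only genuine points counted.

## 3 An Optimal Rank Test

Let $H_n$ be the law of $R$ for a truthful report of size $n$. Then
$$H_n(r)=\binom{N-1}{r}\binom{n+1}{r+1}\Big/\binom{n+N}{N}.\tag{1}$$

The following variant of the finite-population Bayesian bootstrap [15] turns $n$ points into $k>n$ points.

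> **Algorithm 2: The Pólya forger.**
> 1. Start a list with the $n$ genuine points and two markers, $0$ and $1$.
> 2. Repeat $k-n$ times: append a copy of a uniformly random entry of the current list.
> 3. Remove the two original markers and report the rest.

**Lemma 1.** *For every atomless $P$, the forged report has $R\sim H_n$. Given $R$, its pattern has the same law as that of $k$ genuine points.*

So once a rank test has counted the runs, it can learn nothing more about the forgery.

**Theorem 3.** *Let $0\le n<k\le\bar k$. If a rank test with values in $[0,1]$ is truthful for some class of atomless distributions, or for some prior on them, then*
$$e_n-e_k\le \mathrm{TV}(H_n,H_k).$$
*A test of the form $\mathbf 1\{R<t\}$ is truthful and attains equality. Every test attaining equality agrees with it on the size-$k$ patterns for which $H_n(R)\ne H_k(R)$.*

The largest possible value of the $n$-th point is thus $\tau_n=\mathrm{TV}(H_{n-1},H_n)$.

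**Proposition 2.** *With absolute implied constants,*
$$\tau_n=\Theta\left(\min\left\{\frac{N^2}{(n+N)^2},\ \frac{N}{n\sqrt{n+N}}\right\}\right).$$

## 4 Applications to Data Marketplaces

**1. Paying for collection at minimum budget.** We consider a frequentist version of the marketplace in [1, 3]. The buyer announces a payment in $[0,B]$ as a function of the pattern. The agent chooses a sample size $j\ge0$, at cost $cj$, and a strategy. Her utility is her worst-case expected payment minus $cj$.

For $2\le n\le\bar k$, let $B^*$ be the least budget for which some such rule makes it optimal to collect $n$ points and report them truthfully. For $\theta\in[0,N-1]$, define
$$\phi_\theta(r)=\min\{1,(r-\theta)_+\},\qquad v_j(\theta)=\sum_rH_j(r)\phi_\theta(r).$$

**Theorem 4.** *The minimum budget satisfies*
$$\frac c{B^*}=\max_\theta\ \min\left\{\frac{v_n(\theta)}n,\ v_n(\theta)-v_{n-1}(\theta)\right\}.$$
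*It is attained by paying $B^*\phi_{\theta^*}(R)$, where $\theta^*$ is the smallest maximizer. Moreover:*

*(a) $\max\{cn,c/\tau_n\}\le B^*\le c(n+2)+c/\tau_n$, and hence $B^*=\Theta(cn(1+n/N^2))$.*

*(b) As $n\to\infty$, $B^*/(cn)\to1$ if and only if $N^2/n\to\infty$.*

*(c) If $n\tau_n>1$, the expected payment is exactly $cn$.*

When each of $m\ge2$ agents is asked for $n$ points, $N=(m-1)n$. Truthful collection is then an exact Nash equilibrium with budget $cn+O(c+c\sqrt{n/m})$ per agent. By comparison, paying $B(1-\ell)$ with the prior-free loss of [1] requires $B\ge6c(n+1)(n+2)$ before the $n$-th point is worth collecting; see (3).

**2. Agents who know more about the distribution.** The worst cases behind Theorem 1 are very irregular. Buying data at nearly its cost does not depend on them, provided approximate incentives suffice.

Consider the following block version of Dixon's statistic [16]. Reject any report whose size is not $n$. Otherwise, cut $[0,1]$ into $q$ blocks at the reported order statistics of ranks $\lfloor g(n+1)/q\rfloor$, for $1\le g<q$. Let $U$ be the fraction of reference pairs that share a block, minus $1/q$. Accept if $U\le(1+\delta)/n$. This is a rank test.

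**Theorem 5.** *Fix $\delta\in(0,1)$. Let $n\to\infty$, and let $s\le n$ satisfy $s\to\infty$ and $N^2s/n^2\to\infty$. There are a choice of $q$ and a prior on histogram densities with at most $s$ equal bins such that:*

*(a) For every atomless $P$, a truthful report of $n$ points is accepted with probability $1-o(1)$.*

*(b) Under the prior, an agent with at most $(1-\delta)n$ points is accepted with probability $o(1)$, uniformly over strategies.*

Suppose the buyer pays $(1+\delta)cn$ on acceptance. Consider an agent who holds this prior, or who takes the worst case over any atomless class containing these histograms. Truthful collection earns her $(\delta-o(1))cn$. For large $n$, every strategy that does as well collects between $(1-\delta)n$ and $(1+\delta)n$ points, and none earns more than $2\delta cn$.

When $N\ge n$, the number of bins may grow arbitrarily slowly. When $s=n$, the condition is again $N^2/n\to\infty$.

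## 5 Conclusion

Truthfulness of a rank test is a finite condition. Among the tests that satisfy it, thresholds on the number of runs give both the steepest reward for data and the smallest budget.

*Limitations.* Our optimality statements concern rank tests of one feature. Mechanisms that use numerical values or combine features may do better. Truthfulness is weak and is measured in the worst case. In particular, adding points up to the cap never hurts under Algorithm 1, and it helps for some distributions. We also do not rule out collusive equilibria. The cap cannot be dropped from Theorems 1 and 2, as Appendix A shows.

## A Proofs omitted from Section 2

**Lemma 2.** *In the setting of §2.2, fix any $n\ge0$, a strategy $f$ and $\varepsilon>0$. There is a $P$ with atomless features under which each feature's pattern law is within $\varepsilon$, in total variation, of a mixture of the pattern laws of edits.*

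*Proof.* **Ordered cells.** Let $P_0$ have atomless features, and fix $M$. Draw a long i.i.d. sequence from $P_0$. Almost surely its values are distinct in each feature, and each feature vector lies in the support of its law on $\mathbb R^K$. Repeated use of the Erdős–Szekeres theorem gives $M$ points along which every feature is strictly monotone.

Surround their feature vectors by open boxes whose projections on each axis are disjoint. Let $P_i$ be $P_0$ conditioned on the $i$-th box. Each feature then orders draws from $P_1,\dots,P_M$ either increasingly or decreasingly.

**Colouring.** Given indices $J=\{t_0<i_1<t_1<\dots<i_n<t_n\}$, independently draw $X_g\sim P_{i_g}$ and $T_g\sim P_{t_g}$. Put
$$C^\kappa(x)=\#\{y\in f(X):\varphi^\kappa(y)\le\varphi^\kappa(x)\}.$$
Let $\lambda_J^\kappa$ be the law of $(C^\kappa(T_0),\dots,C^\kappa(T_n),|f(X)|)$.

These laws live on the finite set $\{0,\dots,\bar k\}^{n+2}$. Partition all laws on that set into finitely many parts of diameter at most $\eta$. Colour $J$ by the parts containing $\lambda_J^1,\dots,\lambda_J^K$.

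Fix $D\ge n+N$. The number of colours does not depend on $M$. For large $M$, Ramsey's theorem therefore gives $2D+1$ indices on which every $J$ has the same colour. Relabel them $1,\dots,2D+1$ in order, and let $\lambda^\kappa$ be the law for one such $J$. Define
$$P=\frac1D\sum_{i=1}^DP_{2i}.$$

**Comparison with edits.** Generate all $n+N$ points by first drawing their cell indices. The indices are distinct except with probability at most $(n+N)^2/D$. Condition on distinct indices, and let $i_1<\dots<i_n$ be the agent's. Draw auxiliary points $T_g$ from the cells $t_0=1$ and $t_g=i_g+1$.

Suppose the index of $Z_j$ exceeds exactly $g=g(j)$ of the agent's indices. Replacing $t_g$ by that index gives another set of the same colour. Hence
$$|\mathbb E C^\kappa(Z_j)-\mathbb E C^\kappa(T_g)|\le\bar k\eta.$$
The difference $C^\kappa(Z_j)-C^\kappa(T_g)$ is an integer of constant sign. It is therefore nonzero with probability at most $\bar k\eta$.

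It follows that the conditional law of $(C^\kappa(Z_1),\dots,C^\kappa(Z_N),|f(X)|)$, which determines the pattern, is within $(N\bar k+1)\eta$ of the law of
$$(V_{g(1)},\dots,V_{g(N)},V_{n+1}),\qquad V\sim\lambda^\kappa.\tag{2}$$

The law $\lambda^\kappa$ does not depend on the indices, and their relative order is uniformly random. For an increasing feature, (2) thus describes a random edit with partial sums $V_0,\dots,V_n,V_{n+1}$. For a decreasing feature, the partial sums are $V_n,\dots,V_0,V_{n+1}$. Take $D$ large and $\eta$ small. ∎

**Proof of Theorem 1.** Every edit is a strategy, which gives "$\le$". The test is bounded because there are finitely many patterns. Lemma 2 with $\varepsilon\to0$ gives "$\ge$". ∎

**Proof of Proposition 1.** (a) By Theorem 1, it suffices to consider edits with $P$ uniform. Put $n'=n+w$ and $G=F_{Y\cup W}(T)$. Averaging over $Z'$ shows that the expected loss is $\mathbb E(G-T)^2+1/(6|Z'|)$. For a truthful report, the first term is $1/(6n')$.

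Under an edit, $G$ depends only on the relative order of $X,W,T$. Let $i$ be the number of points of $X\cup W$ below $T$, which is uniform on $\{0,\dots,n'\}$. Given the order, $T\sim\mathrm{Beta}(i+1,n'+1-i)$. The best value of $G$ is its mean $(i+1)/(n'+2)$, which is obtained by appending $0$ and $1$. Averaging the Beta variances gives
$$\min_ae_n(a)=\frac1{6(n+w+2)}+\frac1{6|Z'|}.\tag{3}$$
Subtracting this from the truthful loss proves the claim.

(b) The Mann–Whitney loss is the distance from $1/2$ of the fraction of pairs with $y\le z$. It is zero for the report $\{0,1\}$ and has positive mean for a nonempty truthful report.

The report $\{0,1\}$ has KS loss $1/2$. One genuine point $x$ has KS loss $\max\{F_Z(x),1-F_Z(x)\}$, whose mean is larger.

The classical CvM statistic has truthful mean $\frac16+\frac1{6(n+N)}$ [17]. For a single reported point with $i$ reference points below it, the statistic equals
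$$\frac{2N+1}{6(N+1)}-\frac{i(N-i)}{N(N+1)}.$$
Reporting only the median of three points gives $\mathbb E[i(N-i)]=N(N-1)/5$. The mean loss is then $(4N+11)/(30(N+1))$, which is at most $1/6$ for $N\ge6$. ∎

**Proof of Theorem 2.** Lemma 2 supplies one $P$ for all features simultaneously. So every strategy has worst-case averaged loss at least $\min_ae_n(a)$, while truthful reporting has loss $e_n$. This proves the first claim.

No edit increases $R$. Duplicates fall in gaps that already contain a genuine point, and padding falls in the two end gaps. Theorem 1 gives the second claim.

Finally, a given gap is empty with probability $\binom{n+N-1}{N-1}/\binom{n+N}{N}=N/(n+N)$. Hence $\mathbb E R/(N-1)=n/(n+N)$. ∎

**The cap is necessary.** Let $N=2$ and $n\ge2$, and remove the cap. The agent reports her data together with a grid finer than the smallest distance between her points. Then $R=0$ requires $Z_1,Z_2$ to be neighbours in the pooled sample and closer than any two of the other points.

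Two disjoint pairs cannot both have this property, so at most two of the $\binom{n+2}2$ pairs do. By exchangeability, her expected loss under Algorithm 1 is at most $4/((n+1)(n+2))$ for every $P$. This is below the truthful loss $2/(n+2)$.

## B Proofs omitted from Section 3

To obtain (1), choose the $r$ occupied interior gaps and put one point in each. Then distribute the other $n-r$ points among these gaps and the two end gaps.

Thus $R+1$ is hypergeometric, and $R$ has mean and variance
$$\mu=\frac{n(N-1)}{n+N},\qquad\sigma^2=\frac{n(n+1)N(N-1)}{(n+N)^2(n+N-1)}.$$
On the support of $H_n$ we have $H_{n-1}(r)/H_n(r)=(n-r)(n+N)/(n(n+1))$. Hence
$$H_n(r)-H_{n-1}(r)=\frac{n+N}{n(n+1)}(r-\mu)H_n(r).\tag{4}$$

**Proof of Lemma 1.** Copying never changes $R$. We show by induction on $j\ge n$ that the probability of a pattern with sum $j$ is a function $p_j(R)$. This holds for $j=n$, where the pattern is uniform.

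The next step increments $b_g$ with probability $b_g/(j+2)$ for an interior gap and $(b_g+1)/(j+2)$ for an end gap. Summing over predecessors, a pattern $b'$ with sum $j+1$ and $R(b')=r$ has probability
$$\frac{p_j(r)}{j+2}\Big(b'_0+b'_N+\sum_{g=1}^{N-1}(b'_g-1)_+\Big)=p_j(r)\,\frac{j+1-r}{j+2}.$$
This depends only on $r$. So the forged pattern, like a genuine one, is uniform given $R$. ∎

**Proof of Theorem 3.** Let $Q$ be the forger's pattern law, and let $Q_0$ be uniform on patterns with sum $k$. Lemma 1 gives $Q(b)/Q_0(b)=H_n(R(b))/H_k(R(b))$ for every $P$. Truthfulness for any class or prior therefore implies
$$e_n-e_k\le\sum_b(Q(b)-Q_0(b))\ell(b)\le\mathrm{TV}(H_n,H_k).$$
Equality forces $\ell=1$ where $Q>Q_0$ and $\ell=0$ where $Q<Q_0$.

By (1), $H_n/H_k$ is nonincreasing on the support of $H_k$. Let $t$ be the least $r$ with $H_k(r)>H_n(r)$. The test $\mathbf 1\{R<t\}$ attains equality, and it is truthful by Theorem 2. ∎

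**Proof of Proposition 2.** By (4),
$$\tau_n=\frac{n+N}{2n(n+1)}\,\mathbb E|R-\mu|.\tag{5}$$
Fact 1 in Appendix D gives $\mathbb E|R-\mu|\le2\sigma^2$ and $\mathbb E(R-\mu)^4\le\sigma^2+3\sigma^4$. Hölder's inequality then yields
$$\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\le\mathbb E|R-\mu|\le\min\{\sigma,2\sigma^2\}.\tag{6}$$
Substitute $\sigma^2=\Theta(n^2N^2/(n+N)^3)$. ∎

## C Proofs omitted from Section 4

### C.1 Proof of Theorem 4

For $\phi:\{0,\dots,N-1\}\to[0,1]$ with $\phi(0)=0$, write $v_j=\mathbb E_{H_j}\phi$ and $d_j=v_j-v_{j-1}$. Note that $v_0=0$. Let $\gamma$ be the maximum of $\min\{v_n/n,d_n\}$ over all such $\phi$. By (4),
$$d_n=\frac{n+N}{n(n+1)}\operatorname{Cov}_{H_n}(\phi(R),R).\tag{7}$$

**Step 1: $B^*\ge c/\gamma$.** Take a payment rule with budget $B$ that makes truthful collection of $n$ points optimal. Let $B\psi(r)$ be its average over size-$n$ patterns with $R=r$, and set $\psi(r)=0$ if there are none.

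By Lemma 1, collecting $j<n$ points and forging the rest earns $B\,\mathbb E_{H_j}\psi$. The deviations $j=0$ and $j=n-1$ give
$$\mathbb E_{H_n}\psi-\psi(0)\ge cn/B,\qquad\mathbb E_{H_n}\psi-\mathbb E_{H_{n-1}}\psi\ge c/B.$$
Resetting $\psi(0)$ to zero lowers neither left side, since $H_n(0)\le H_{n-1}(0)\le1$. Hence $\gamma\ge c/B$.

**Step 2: bounds on $\gamma$.** By definition, $\gamma\le\min\{1/n,\tau_n\}$. The function $\mathbf 1\{r>\mu\}$ has $d_n=\tau_n$. The function $\mathbf 1\{r\ge1\}$ has $d_n\ge0$ and
$$v_n=1-(n+1)\Big/\binom{n+N}N\ge\frac n{n+2}.$$
Mixing the two with weights proportional to $1/\tau_n$ and $n+2$ gives $\gamma\ge1/(n+2+1/\tau_n)>0$.

**Step 3: a threshold attains $\gamma$.** Given $\phi$, continuity provides a $\theta$ with $\mathbb E_{H_n}\phi_\theta=\mathbb E_{H_n}\phi$. For every $r$,
$$(\phi_\theta(r)-\phi(r))(r-\lceil\theta\rceil)\ge0.$$
By (7), replacing $\phi$ with $\phi_\theta$ does not decrease $d_n$. So the maximum over $\theta$ equals $\gamma$.

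We claim that at the smallest maximizer $\theta^*$,
$$d_n=\gamma\le v_n/n.\tag{8}$$
If $\theta^*>0$ and $d_n>\gamma$, a slightly smaller $\theta$ would also be a maximizer, because $v_n$ is nonincreasing in $\theta$. If $\theta^*=0$, then $v_j=1-\mathbb E(1-G)^j$, where $G$ is the $P$-mass between the extreme reference points. This is concave in $j$, so $d_n\le v_n/n$. In both cases (8) follows.

**Step 4: no other sample size is better.** Pay $(c/\gamma)\phi_{\theta^*}(R)$. Edits do not increase $R$, so Lemma 2 bounds the utility of an agent with $j$ points by $(c/\gamma)(v_j-\gamma j)$. This includes $j>\bar k$. Truthful reporting attains the bound at $j=n$. It remains to show that $n$ maximizes $v_j-\gamma j$.

The $j$-th genuine point is equally likely to take each of $j+N$ positions among the earlier points. It raises $R$ from $t-1$ to $t$ with probability
$$H_{j-1}(t-1)\frac{N-t}{j+N}=\frac{N-t}{N+1}\binom{N-1}{t-1}\,\frac{\binom jt}{\binom{j+N}{N+1}}.$$
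Put $t=\lfloor\theta^*\rfloor+1$. Then $\phi_{\theta^*}$ is a mixture of $\mathbf 1\{r\ge t\}$ and $\mathbf 1\{r\ge t+1\}$. So for some constants $\alpha,\beta\ge0$,
$$d_j=\left[\alpha\binom jt+\beta\binom j{t+1}\right]\Big/\binom{j+N}{N+1}.$$

For $j<t$ we have $d_j=0$. For $j\ge t$, Vandermonde's identity shows that $d_j-\gamma$ has the sign of
$$u_j=\alpha+\beta\,\frac{j-t}{t+1}-\gamma\sum_{i=1}^{N+1}\binom N{i-1}\frac{\binom ji}{\binom jt}.$$
Each ratio $\binom ji/\binom jt$ is convex on the integers $j\ge t$. For $i\ge t$, it is a positive multiple of $\binom{j-t}{i-t}$. For $i<t$, it is the reciprocal of a product of positive linear factors, and hence log-convex. Thus $u_j$ is concave.

By (8), $u_n=0$ and $d_1+\dots+d_{n-1}\ge(n-1)\gamma$. So there is a least $j_0<n$ with $d_{j_0}\ge\gamma$, and $j_0\ge t$. Concavity gives $d_j\ge\gamma$ for $j_0\le j\le n$ and $d_j\le\gamma$ for $j>n$. The maximum of $v_j-\gamma j$ is therefore attained at $0$ or $n$, and (8) shows that $n$ attains it. Hence $B^*=c/\gamma$.

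**Step 5: the consequences.** Proposition 2 gives
$$\frac1{n\tau_n}=\Theta\left(\frac1n+\frac n{N^2}+\frac{\sqrt{n+N}}N\right).$$
With Step 2, this proves (a) and the "if" part of (b).

For the converse, write $n\gamma=1-\eta$. An optimal $\phi$ has $v_n\ge1-\eta$, so its variance is at most $\eta$. By (7) and the Cauchy–Schwarz inequality,
$$1-\eta\le nd_n\le\frac{n+N}{n+1}\,\sigma\sqrt\eta\le\sqrt{\eta N^2/n}.$$
Thus $\eta\to0$ forces $N^2/n\to\infty$.

For (c), the function $\theta\mapsto d_n$ has slope $H_{n-1}(t)-H_n(t)$ on $(t-1,t)$. By (4), every positive local maximum is global and equals $\tau_n$. If $v_n/n>\gamma$ at $\theta^*$, then $\theta^*$ is such a local maximum. This gives $\gamma=\tau_n>1/n$, contradicting Step 2. So $B^*v_n=cn$. ∎

For $n=500$ and $N=49{,}500$, (5) and (6) give $1/\tau_n<9$. This is the bound $511c$ quoted in §1.1.

### C.2 Proof of Theorem 5

Put $\omega=\min\{s,N^2s/n^2\}$, $h=\lfloor s\omega^{-1/4}\rfloor$ and $q=\lfloor s\omega^{-1/2}\rfloor$. Then
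$$q\to\infty,\qquad q/h\to0,\qquad h/n\to0,\qquad\rho:=n^2/(N^2q)\to0.$$
The prior gives $h$ equal bins the masses $\xi\sim\mathrm{Dirichlet}(1,\dots,1)$. Let $p_1,\dots,p_q$ be the $P$-masses of the report's blocks, and put $\Delta=\sum_g(p_g-1/q)^2$. Note that $\max_gp_g\le1/q+\sqrt\Delta$.

**Step 1: $U$ estimates $\Delta$.** Given $p$, the statistic $U$ has mean $\Delta$. Its kernel has variance at most $1/q+\Delta$. The kernel's conditional mean given one point has variance at most
$$\sum_gp_g(p_g-1/q)^2\le\Delta(1/q+\sqrt\Delta).$$
The variance formula for U-statistics of order two gives
$$\frac{\operatorname{Var}(U\mid p)}{\max\{\Delta,1/n\}^2}\le\frac4N\Big(\frac nq+\sqrt n\Big)+\frac4{N^2}\Big(\frac{n^2}q+n\Big)\le8\sqrt\rho+8\rho.$$
So $U=\Delta+o_P(\max\{\Delta,1/n\})$, uniformly in $p$.

**Step 2: $\Delta$ concentrates.** Suppose $p=M\zeta$, where $M$ is a fixed nonnegative matrix whose columns sum to one, and $\zeta$ is Dirichlet with total parameter $A$. Let $u_g=(p_g-1/q)/\sqrt\Delta$, so that $u$ is a unit vector. Jensen's inequality gives
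$$\sum_i\zeta_i(\partial_i\sqrt\Delta)^2=\sum_i\zeta_i\Big(\sum_gM_{gi}u_g\Big)^2\le\sum_gp_gu_g^2\le\frac1q+\sqrt\Delta.$$
If $\mathbb E\Delta\ge1/(2A)$, Fact 2 yields
$$\frac{\operatorname{Var}\sqrt\Delta}{\mathbb E\Delta}\le\frac2q+\sqrt{\frac2A}.$$
Hence $\Delta/\mathbb E\Delta\to1$ in probability as $q,A\to\infty$.

**Step 3: truthful reports.** For every atomless $P$, the vector $p$ is Dirichlet with total parameter $n+1$. Each parameter is within one of $(n+1)/q$. Hence
$$\mathbb E\Delta=\frac{1-o(1)}{n+2}+O(q/n^2)=\frac{1+o(1)}n.$$
Steps 1 and 2 give $nU\to1$ in probability, which proves (a).

**Step 4: smaller samples.** Let the agent hold $j\le(1-\delta)n$ points. Condition on her data and her report, which we may assume has size $n$. Then $\xi$ is Dirichlet with total parameter $A=j+h$ and mean $\bar\xi=\mathbb E[\xi\mid X]$. Also $p=M\xi$, where $M_{gi}$ is the fraction of bin $i$ lying in block $g$.

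Put $\bar p=M\bar\xi$, and let $\chi$ be the $\bar\xi$-mass of the bins cut by a block boundary. Every uncut bin has $\sum_gM_{gi}^2=1$. The Dirichlet covariance formula and $\sum_g\bar p_g^2\ge1/q$ give, conditionally,
$$\mathbb E\Delta=\frac{\sum_{i,g}\bar\xi_iM_{gi}^2-\sum_g\bar p_g^2}{A+1}+\sum_g\bar p_g^2-\frac1q\ \ge\ \frac{1-\chi-1/q}{A+1}.$$

Fewer than $q$ bins are cut, so $\chi^2\le q\sum_i\bar\xi_i^2$. By Jensen's inequality, the unconditional mean of this bound is at most $q\,\mathbb E\sum_i\xi_i^2=2q/(h+1)$, which tends to zero.

Steps 1 and 2 now give $nU\ge(1-o_P(1))/(1-\delta)$, uniformly in $j$ and the strategy. Since $1/(1-\delta)>1+\delta$, this proves (b). ∎

## D Known results

**Fact 1** [18]. A hypergeometric random variable has the law of a sum of independent Bernoulli variables.

**Fact 2** (Poincaré inequality for Dirichlet laws; see [19]). If $\zeta$ is Dirichlet with positive parameters summing to $A$, then every Lipschitz function $g$ satisfies
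$$\operatorname{Var}g(\zeta)\le\frac1A\,\mathbb E\Big[\sum_i\zeta_i(\partial_ig)^2-\Big(\sum_i\zeta_i\,\partial_ig\Big)^2\Big].$$
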